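# A short convergence proof for a two-step inertial algorithm for equilibrium problems on Hadamard manifolds, under convexity of its half-spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Abass, Adamu and Aphane state that a two-step inertial subgradient extragradient method converges to a solution of a pseudomonotone equilibrium problem on any Hadamard manifold. Their argument uses three facts without verifying them: the first proximal point is feasible, the auxiliary half-space contains the feasible set, and this half-space is convex. From these facts and their stated assumptions we give a one-page proof of convergence, and of their product bound with a corrected constant. Counterexamples show that none of the three facts can be dropped and that the correction is needed, so the theorem as printed is false. In the standard form of the method the first two facts hold by construction. We prove that this form converges for all admissible data if and only if the manifold has dimension at most two or constant sectional curvature.

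## 1. INTRODUCTION

Let $K$ be a nonempty closed convex subset of a Hadamard manifold $\mathbb P$, and let $h:\mathbb P\times\mathbb P\to\mathbb R$ vanish on the diagonal. The equilibrium problem [4] asks for a point $x\in K$ with

$$h(x,y)\ge 0\qquad\forall\,y\in K. \tag{1.1}$$

Its solutions form the set $\Omega$.

Extragradient methods for (1.1) take two proximal steps over $K$ per iteration. On Hadamard manifolds they were studied by Cruz Neto et al. [7] and, with adaptive step sizes, by Fan et al. [10]. For variational inequalities in Hilbert spaces, Censor et al. [5] replaced $K$ in the second step by a half-space. Manifold versions of this idea are due to Ali-Akbari [2] and, with inertia, to Oyewole and Reich [13].

Abass, Adamu and Aphane [1] combine the half-space step with two inertial steps, a relaxation parameter and a step size that may increase. Their main result [1, Theorem 3.9] asserts a product bound for the iterates and their convergence to a point of $\Omega$. Write $w_k$ for the first proximal point and $T_k$ for the half-space. The proof in [1] takes the following for granted:

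$$w_k\in K\subset T_k\quad\text{and}\quad T_k\text{ is convex},\qquad\text{for all }k. \tag{H}$$

Convexity is used there in (3.15), and the two inclusions just before and just after (3.19). It is known that these half-spaces can be nonconvex [6, Example 4.11]. By itself, that leaves open whether the method converges.

The theorem cannot be proved as printed, because it is false. Our contributions are the following.

(i) We prove convergence under (H) and the assumptions of [1], with no further restriction on the parameters. We also prove the product bound, with its constant taken over the iterates up to an index from which the step sizes have settled (Theorem 3.5).

(ii) We show that no part of (H) can be dropped and that the printed constant is wrong (Section 4).

(iii) We determine the manifolds on which the standard form of the method always converges. They are those of dimension at most two and those of constant curvature. On every other Hadamard manifold the method can cycle (Theorem 4.2 and Corollary 4.3).

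The convergence proof consists of Lemma 2.2, Lemma 3.4 and the two parts of the proof of Theorem 3.5. It is independent of Section 4. Two observations make it short. First, both inertial steps run along one geodesic, so the triangle inequality controls them. Second, a cluster point *farthest* from a given solution is itself a solution, and the product bound then forces convergence to it.

These observations remove the comparison triangles, the expansions of squared distances at the inertial points, the two lemmas on recursive inequalities and the Fejér lemma used in [1]. A direct convexity estimate replaces the normal cone calculus. The shortest related proof we know is that of [10, Theorem 1], which has no inertia, relaxation, half-space or step size increase. It uses optimality conditions for both subproblems, convergence of the distances to a solution, and the Fejér lemma. Our proof of Theorem 3.5 needs none of these.

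Several ingredients are borrowed. Lemma 2.2 is the usual three-point inequality for proximal maps (see [3]). Lemma 3.4 adapts Remark 1 and inequality (10) of [10]; compare also [1, (3.29)]. Treating inertia as a summable perturbation is a known idea [9]. So is restarting a product estimate at a cluster point; see, for example, [12, Theorem 11].

## 2. PRELIMINARIES

Throughout, $\mathbb P$ is a finite-dimensional Hadamard manifold with distance $d$. We use the following standard facts [15]. Closed bounded sets are compact. Each $\exp_x$ is a diffeomorphism, whose inverse we denote by $\log_x$. The function $d(\cdot,y)$ is convex, and $\frac12d^2$ is smooth, with gradient $-\log_xy$ in the variable $x$. Finally,

$$d^2(x,y)\ge d^2(w,x)+d^2(w,y)-2\langle\log_wx,\log_wy\rangle\qquad\forall\,w,x,y\in\mathbb P. \tag{2.1}$$

Convexity always means geodesic convexity. We write $z\in\partial_2h(v,w)$ if $z\in T_w\mathbb P$ and $h(v,y)-h(v,w)\ge\langle z,\log_wy\rangle$ for all $y\in\mathbb P$. For $n\in T_p\mathbb P$, the associated *half-space* is

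$$H(p,n):=\{y\in\mathbb P:\langle n,\log_py\rangle\le0\}.$$

In particular, $H(p,0)=\mathbb P$.

**Definition 2.1.** The bifunction $h$ is *pseudomonotone on $K$* if $h(x,y)\ge0$ implies $h(y,x)\le0$ for $x,y\in K$. It is of *Lipschitz type* if there are $\alpha_1,\alpha_2>0$ such that

$$h(x,z)-h(x,y)-h(y,z)\le\alpha_1d^2(x,y)+\alpha_2d^2(y,z)\qquad\forall\,x,y,z\in\mathbb P.$$

We put $\alpha:=\max\{\alpha_1,\alpha_2\}$.

**Lemma 2.2.** *Let $f$ be convex, and let $t$ minimize $\Phi:=f+d^2(v,\cdot)$ over a convex set $C$. Then $\Phi(t)+d^2(t,y)\le\Phi(y)$ for all $y\in C$.*

*Proof.* For $0<s<1$ put $b:=\exp_t(s\log_ty)\in C$. Apply (2.1) at the vertex $b$ to the pairs $(v,t)$ and $(v,y)$, and add the results with weights $1-s$ and $s$. The inner products cancel, which leaves

$$d^2(v,b)\le(1-s)d^2(v,t)+s\,d^2(v,y)-s(1-s)d^2(t,y).$$

Hence $\Phi(t)\le\Phi(b)\le(1-s)\Phi(t)+s\Phi(y)-s(1-s)d^2(t,y)$. Subtract $(1-s)\Phi(t)$, divide by $s$, and let $s\to0$. ∎

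## 3. MAIN RESULT

The following assumptions are those of [1].

**Assumption 3.1.**

- (A1) $h$ is pseudomonotone on $K$, and $h(x,x)=0$ for all $x\in\mathbb P$.
- (A2) Each $h(\cdot,y)$ is upper semicontinuous.
- (A3) Each $h(x,\cdot)$ is convex and subdifferentiable.
- (A4) $h$ is of Lipschitz type.

**Assumption 3.2.**

- (L1) $\Omega\ne\emptyset$.
- (L2) $\tau_k\ge0$ and $\sum_k\tau_k<\infty$.

**Algorithm 3.3.** Let $S=\mathbb P$ or $S=K$.

**Initialization:** Take $t_0,t_1\in\mathbb P$, $\rho_1>0$, $\delta\in(0,1)$, $\lambda\in(0,1]$ and $\theta_k,\beta_k\ge0$. For $k=1,2,\dots$ perform the following steps.

**Step 1:** Put

$$u_k=\exp_{t_k}(-\theta_k\log_{t_k}t_{k-1}),\qquad v_k=\exp_{u_k}(-\beta_k\log_{u_k}t_{k-1}), \tag{3.1}$$

$$w_k=\operatorname*{argmin}_{y\in S}\Big\{\rho_kh(v_k,y)+\tfrac12d^2(v_k,y)\Big\}. \tag{3.2}$$

Stop if $w_k=v_k$.

**Step 2:** Take $z_k\in\partial_2h(v_k,w_k)$, put $T_k:=H(w_k,\log_{w_k}v_k-\rho_kz_k)$, and take

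$$t_{k+1}\in\operatorname*{argmin}_{y\in T_k}\Big\{\lambda\rho_kh(w_k,y)+\tfrac12d^2(v_k,y)\Big\}. \tag{3.3}$$

With

$$D_k:=d^2(v_k,w_k)+d^2(w_k,t_{k+1}),\qquad \Delta_k:=h(v_k,t_{k+1})-h(v_k,w_k)-h(w_k,t_{k+1}),$$

set

$$\rho_{k+1}=\begin{cases}\min\{\rho_k+\tau_k,\ \delta D_k/(2\Delta_k)\},&\Delta_k>0,\\ \rho_k+\tau_k,&\Delta_k\le0.\end{cases} \tag{3.4}$$

The version printed in [1] has $S=\mathbb P$ and an arbitrary $z_k$, so it never refers to $K$. By the *standard form* we mean $S=K$, with $z_k$ chosen so that $K\subset T_k$. Such a choice exists by the first-order optimality condition for (3.2) (see [11]): some $z_k\in\partial_2h(v_k,w_k)$ satisfies $\langle\log_{w_k}v_k-\rho_kz_k,\log_{w_k}y\rangle\le0$ for all $y\in K$.

If the standard form stops, then $h(w_k,y)\ge\langle z_k,\log_{w_k}y\rangle\ge0$ on $K$, so $w_k\in\Omega$. From now on we consider runs that do not stop. The next two results cover both choices of $S$.

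**Lemma 3.4.** *Suppose that Assumptions 3.1 and 3.2 and condition* (H) *hold. Then $\rho_k$ converges to a positive limit, so $c_k:=\lambda(1-\delta\rho_k/\rho_{k+1})\to\lambda(1-\delta)>0$. Moreover,*

$$d^2(t_{k+1},y)+c_kD_k\le d^2(v_k,y)+2\lambda\rho_kh(w_k,y)\qquad\forall\,y\in K. \tag{3.5}$$

*Proof.* By (A4), $\Delta_k\le\alpha D_k$. Hence $\rho_{k+1}\ge\min\{\rho_k,\delta/(2\alpha)\}$, and so $\inf_k\rho_k>0$. Since $\rho_k+\sum_{j\ge k}\tau_j$ is nonincreasing, $\rho_k$ converges.

Write $v,w,t$ for $v_k,w_k,t_{k+1}$. The subgradient inequality, the inclusion $t\in T_k$ and (2.1) give, in turn,

$$2\rho_k\big(h(v,t)-h(v,w)\big)\ge2\rho_k\langle z_k,\log_wt\rangle\ge2\langle\log_wv,\log_wt\rangle\ge D_k-d^2(v,t).$$

By (3.4), $2\rho_k\Delta_k\le(\delta\rho_k/\rho_{k+1})D_k$. Subtracting, we get

$$2\rho_kh(w,t)+d^2(v,t)\ge(1-\delta\rho_k/\rho_{k+1})D_k.$$

Since $0<\lambda\le1$, the function $\Phi:=2\lambda\rho_kh(w,\cdot)+d^2(v,\cdot)$ therefore satisfies $\Phi(t)\ge c_kD_k$. The point $t$ minimizes $\Phi$ over the convex set $T_k\supset K$, so Lemma 2.2 gives (3.5). ∎

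Put $\varepsilon_k:=\theta_k+\beta_k(1+\theta_k)$. Let $N\ge2$ be any integer such that $\delta\rho_k\le\rho_{k+1}$ for all $k\ge N$. One exists by Lemma 3.4.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $\sum_k\theta_k<\infty$ and $\sum_k\beta_k<\infty$. Let $\{t_k\}$ be generated by Algorithm 3.3, and suppose that* (H) *holds. Then:*

(i) *For all $q\in\Omega$ and $k\ge1$,*

$$d(t_{k+1},q)\le M\prod_{j=1}^k(1+2\varepsilon_j),\qquad M:=\max\{d(t_1,q),\dots,d(t_N,q)\}.$$

(ii) *The sequence $\{t_k\}$ converges to a point of $\Omega$.*

*Proof of* (i). Let $\gamma:\mathbb R\to\mathbb P$ be the geodesic with $\gamma(0)=t_{k-1}$ and $\gamma(1)=t_k$. By (3.1), $u_k=\gamma(1+\theta_k)$ and $v_k=\gamma\big((1+\theta_k)(1+\beta_k)\big)=\gamma(1+\varepsilon_k)$. Thus

$$d(v_k,t_k)=\varepsilon_k\,d(t_k,t_{k-1}). \tag{3.6}$$

Let $q\in\Omega$. Since $w_k\in K$, (A1) gives $h(w_k,q)\le0$, and (3.5) yields

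$$d^2(t_{k+1},q)+c_kD_k\le d^2(v_k,q). \tag{3.7}$$

Put $m_k(q):=\max\{d(t_{k-1},q),d(t_k,q)\}$. For $k\ge N$ we have $c_k\ge0$, so (3.7) and (3.6) give $d(t_{k+1},q)\le d(v_k,q)\le(1+2\varepsilon_k)m_k(q)$. Hence

$$m_{k+1}(q)\le m_n(q)\prod_{j=n}^k(1+2\varepsilon_j)\qquad(k\ge n\ge N). \tag{3.8}$$

Taking $n=N$ proves (i) for $k\ge N$. For $k<N$ it follows from the definition of $M$. ∎

*Proof of* (ii). The product $\Pi:=\prod_{j\ge1}(1+2\varepsilon_j)$ is finite. So $\{t_k\}$ is bounded by (i), and $d(v_k,t_k)\to0$ by (3.6). Fix $q\in\Omega$ and put

$$L:=\limsup_k d(t_k,q)=\limsup_k d(v_k,q).$$

Choose an infinite set $I$ of indices $k$ along which $t_{k+1}$ converges to a point $x^*$ with $d(x^*,q)=L$.

By (3.7), $\limsup_{k\in I}c_kD_k\le L^2-L^2=0$, so $D_k\to0$ along $I$. Hence $w_k$, $v_k$ and $t_k$ also tend to $x^*$ along $I$, and $x^*\in K$. Passing to the limit in (3.5) and using (A2), we obtain

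$$h(x^*,y)\ge\limsup_{k\in I}h(w_k,y)\ge0\qquad\forall\,y\in K.$$

So $x^*\in\Omega$, and (3.8) applies to $x^*$. It gives $\limsup_jd(t_j,x^*)\le\Pi\,m_{k+1}(x^*)$ for every $k\ge N$. The right-hand side tends to $0$ along $I$. Therefore $t_j\to x^*$. ∎

**Corollary 3.6.** *For the standard form,* (H) *holds automatically if $\dim\mathbb P\le2$, if $\mathbb P$ has constant sectional curvature, or if $K=\mathbb P$. In these cases Theorem 3.5 holds under the assumptions of* [1] *alone.*

*Proof.* Only the convexity of $T_k$ needs checking. It is clear if $T_k=\mathbb P$, and in particular if $K=\mathbb P$. The other cases are known [12, Propositions 30 and 31], and the argument is short. The boundary of $T_k$ is a point, a complete geodesic, or a Euclidean or hyperbolic hyperplane, so it is convex. A segment with ends in $T_k$ that left $T_k$ would contain a subsegment with ends on the boundary and interior outside $T_k$, which is impossible. ∎

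**Remark 3.7.**

(i) The bound printed in [1] is Theorem 3.5(i) with $N=2$. This value is admissible, for example, if $2\alpha(\rho_1+\sum_k\tau_k)\le1$, because then $\delta\rho_k\le\min\{\rho_k,\delta/(2\alpha)\}\le\rho_{k+1}$. In general the printed bound fails (Example 4.6).

(ii) In the standard form, replace $T_k$ in (3.3) by any closed convex set $C_k$ with $K\subset C_k\subset T_k$. The proof then works unchanged on every Hadamard manifold, whether or not $T_k$ is convex. The choice $C_k=K$ gives convergence of a two-step inertial version of the method of [10], under Assumptions 3.1 and 3.2 and summable inertia.

## 4. EXAMPLES

This section shows that each difference between Theorem 3.5 and the printed statement is needed. We begin with the convexity of $T_k$.

Let $R$ be the curvature tensor, with the sign for which $\langle R(x,y)y,x\rangle$ is the sectional curvature of an orthonormal pair $x,y$. We use two classical results. The first is Schur's theorem [8, Chapter 4, Exercise 8]: on a connected manifold of dimension at least three, a sectional curvature that depends only on the base point is constant. The second is the Taylor expansion [14, Section 3.3]

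$$d^2(\exp_ax,\exp_ay)=\|x-y\|^2-\tfrac13\langle R(x,y)y,x\rangle+O\big((\|x\|+\|y\|)^5\big). \tag{4.1}$$

Its left-hand side is smooth, so the expansion may be differentiated.

**Lemma 4.1.** *Let $\dim\mathbb P\ge3$, and suppose that the sectional curvature is not constant. Then there are points $a_1,a_2$ and half-spaces $H_i=H(p_i,n_i)$, $i=1,2$, such that for $\{i,j\}=\{1,2\}$:*

(a) *$H_i$ contains the segment $[p_1,p_2]$ but not the point $a_j$;*

(b) *for $1\le s\le2$, the unique point of $H_i$ nearest to $\exp_{a_i}(s\log_{a_i}a_j)$ is $a_i$.*

*Proof.* We first construct two half-spaces that contain $[p_1,p_2]$ and have opposite outer normals at a common boundary point. Then we move them slightly apart.

*Step 1.* Given a point $a$, a unit vector $\nu\in T_a\mathbb P$ and a vector $x\perp\nu$, put

$$p:=\exp_ax,\qquad n:=(d\exp_a)_x\nu,\qquad \ell_{a,\nu,x}:=\langle n,\log_p(\cdot)\rangle.$$

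Then $H(p,n)=\{\ell_{a,\nu,x}\le0\}$, and

$$\ell_{a,\nu,x}(\exp_ay)=-\frac{d}{ds}\Big|_{s=0}\tfrac12d^2\big(\exp_a(x+s\nu),\exp_ay\big).$$

At $y=0$, the function being differentiated has value $\frac12\|x+s\nu\|^2$ and $y$-gradient $-(x+s\nu)$. Hence

$$\ell_{a,\nu,x}(a)=0,\qquad\operatorname{grad}\ell_{a,\nu,x}(a)=\nu. \tag{4.2}$$

For $y\perp\nu$, (4.1) gives

$$\ell_{a,\nu,x}(\exp_ay)=\tfrac13\langle R(x,y)y,\nu\rangle+O\big((\|x\|+\|y\|)^4\big). \tag{4.3}$$

*Step 2.* At some point $o$ there are orthonormal vectors $e_1,e_2,\nu$ with $\langle R(e_1,e_2)e_1,\nu\rangle\ne0$. Otherwise, for every unit vector $e$, the symmetric form $\langle R(\cdot,e)e,\cdot\rangle$ on $e^\perp$ would vanish on orthogonal pairs, and so would be a multiple of the metric. Planes sharing a line would then have equal curvature, and hence so would all planes at a point. By Schur's theorem the curvature would be constant. (This argument is classical; compare [16, Section 4].)

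Choose the sign of $\nu$ so that $\langle R(e_1,e_2)e_1,\nu\rangle<0$. Fix $\eta>0$ so small that also $\langle R(e_1,e_2)(e_1+\eta e_2),\nu\rangle<0$. For $x=re_1$ and $y=r(e_1+\eta e_2)$, both $\langle R(x,y)y,\nu\rangle$ and $\langle R(y,x)x,-\nu\rangle$ are negative multiples of $r^3$. By (4.3) we can fix $r>0$ so small that

$$\ell_{o,\nu,x}(\exp_oy)<0,\qquad\ell_{o,-\nu,y}(\exp_ox)<0. \tag{4.4}$$

*Step 3.* Let $\gamma(s):=\exp_o(s\nu)$. For $\sigma\in[0,1]$ put

$$a_1=\gamma(-\sigma),\quad\nu_1=\gamma'(-\sigma),\qquad a_2=\gamma(\sigma),\quad\nu_2=-\gamma'(\sigma).$$

Let $x_1$ and $x_2$ be the parallel transports along $\gamma$ of $x$ to $a_1$ and of $y$ to $a_2$. Let $p_i,n_i,\ell_i$ be the objects that Step 1 attaches to $(a_i,\nu_i,x_i)$. They depend smoothly on $\sigma$, so (4.4) gives $\ell_i(p_j)<0$ for small $\sigma$. Since $\ell_i$ is linear along geodesics issuing from $p_i$, it follows that $[p_1,p_2]\subset H_i$.

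By (4.2), $a_i\in H_i$. By (4.2) and Taylor's theorem, there is $C\ge1$, independent of $\sigma$, such that $\ell_i(\exp_{a_i}\xi)\ge\langle\nu_i,\xi\rangle-C\|\xi\|^2$ for $\|\xi\|\le1$. Thus every $b=\exp_{a_i}\xi\in H_i$ satisfies $\langle\nu_i,\xi\rangle\le C\|\xi\|^2$, the case $\|\xi\|\ge1$ being trivial.

The point in (b) is $v=\exp_{a_i}(2\sigma s\nu_i)$. For such $b$, (2.1) gives

$$d^2(v,b)\ge d^2(v,a_i)+(1-8\sigma C)\|\xi\|^2.$$

For $0<\sigma<1/(8C)$ this proves (b). The case $s=1$ of (b) shows that $a_j\notin H_i$, since $a_j\ne a_i$. ∎

**Theorem 4.2.** *Let $\dim\mathbb P=m\ge3$, and suppose that the sectional curvature is not constant. Then there are a geodesic segment $K$, a bifunction $h$ satisfying Assumption 3.1 with $\Omega=K$, points $t_0,t_1$, and numbers $\delta\in(0,1)$ and $\bar\varepsilon>0$ with the following property. For $\rho_1=1$, $\tau_k\equiv0$, any $\lambda\in(0,1]$ and any inertial parameters with $\varepsilon_k\le\bar\varepsilon$, the standard form of Algorithm 3.3 has a unique run, and $\{t_k\}$ alternates between two distinct points outside $K$.*

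*Proof.* Take the objects of Lemma 4.1 and put $K:=[p_1,p_2]$. By (a), $a_1,a_2\notin K$.

Let $\{i,j\}=\{1,2\}$. Since $\langle n_i,\log_{p_i}a_j\rangle>0$, we can fix a small $\mu_i>0$ such that the map

$$\zeta_i(v):=\log_{p_i}v-\mu_in_i$$

satisfies $0<\|\zeta_i(a_j)\|<d(a_j,p_i)$. Write $\zeta_i(a_j)$ as a sum of $m$ linearly independent vectors whose lengths add up to less than $d(a_j,p_i)$. For instance, add to $\zeta_i(a_j)/m$ the vertices of a small regular simplex centred at $0$ in $\zeta_i(a_j)^\perp$. Normalize these vectors to a basis $e_{i1},\dots,e_{im}$ of unit vectors, and write $\zeta_i(v)=\sum_l\kappa_{il}(v)e_{il}$.

The functions $\kappa_{il}$ are smooth. By continuity there are $\delta\in(0,1)$ and disjoint open balls $U_1\ni a_2$ and $U_2\ni a_1$, both missing $K$, such that

$$\kappa_{il}(v)>0,\qquad\sum_l\kappa_{il}(v)\le\delta\,d(v,p_i)\qquad(v\in U_i). \tag{4.5}$$

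Let $\chi_i\ge0$ be smooth, compactly supported in $U_i$, and equal to $1$ near $a_j$. The function $g_{il}:=d(\cdot,\exp_{p_i}(-e_{il}))$ is convex, subdifferentiable and $1$-Lipschitz, and its gradient at $p_i$ is $e_{il}$. Put $\varphi_{il}:=\chi_i\kappa_{il}\ge0$ and

$$h(x,y):=\sum_{i,l}\varphi_{il}(x)\big(g_{il}(y)-g_{il}(x)\big).$$

Conditions (A2) and (A3) are clear. Since $h$ vanishes on the diagonal and on $K\times\mathbb P$, (A1) holds and $\Omega=K$. The $\varphi_{il}$ are Lipschitz, so for some constant $C'$,

$$h(x,z)-h(x,y)-h(y,z)=\sum_{i,l}\big(\varphi_{il}(x)-\varphi_{il}(y)\big)\big(g_{il}(z)-g_{il}(y)\big)\le C'd(x,y)\,d(y,z).$$

This gives (A4).

Choose $\bar\varepsilon\in(0,1]$ so that $\chi_i=1$ at $\exp_{a_i}(s\log_{a_i}a_j)$ for $1\le s\le1+\bar\varepsilon$ and both values of $i$. Start from $t_0=a_1$ and $t_1=a_2$. Suppose that $t_{k-1}=a_i$, $t_k=a_j$ and $\rho_k=1$.

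Then $v_k=\exp_{a_i}((1+\varepsilon_k)\log_{a_i}a_j)$, and $h(v_k,\cdot)$ has gradient $\zeta_i(v_k)$ at $p_i$. So the strictly convex objective in (3.2) has gradient $-\mu_in_i$ at $p_i$. Since $K\subset H_i$, its minimizer over $K$ is $w_k=p_i\ne v_k$. The only subgradient is $z_k=\zeta_i(v_k)$, which gives $T_k=H_i$.

As $h(p_i,\cdot)=0$, Lemma 4.1(b) gives $t_{k+1}=a_i$. Finally, by (4.5),

$$\Delta_k=h(v_k,a_i)-h(v_k,p_i)\le\delta\,d(v_k,p_i)\,d(p_i,a_i)\le\tfrac{\delta}{2}D_k.$$

Hence $\rho_{k+1}=1$, and the induction continues. ∎

Positive summable inertial parameters are allowed in Theorem 4.2. Together with Corollary 3.6, it gives the following.

**Corollary 4.3.** *For a Hadamard manifold $\mathbb P$ the following are equivalent.*

(i) *Under Assumptions 3.1 and 3.2, with $\{\theta_k\}$ and $\{\beta_k\}$ summable, every infinite run of the standard form converges to a point of $\Omega$.*

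(ii) *$\dim\mathbb P\le2$, or $\mathbb P$ has constant sectional curvature.*

The remaining examples are on $\mathbb P=\mathbb R$. In each, $h(x,y)=F(x)(y-x)+g(y)-g(x)$ with $F$ nondecreasing and Lipschitz and $g$ convex, so Assumption 3.1 holds. The inertial parameters may be taken positive and summable.

**Example 4.4** (the condition $w_k\in K$). Let $K=[0,1]$ and $h(x,y)=y-x$, so that $\Omega=\{0\}$. Take $S=\mathbb P$, as printed in [1], and $t_0=t_1$. Then $w_k=v_k-\rho_k$, $T_k=\mathbb R$ and $\Delta_k=0$. By induction, $t_{k+1}=v_k-\lambda\rho_k\le t_k-\lambda\rho_1$. Thus $t_k\to-\infty$.

**Example 4.5** (the condition $K\subset T_k$). Let $K=\mathbb R$, $F(x)=2x$ and $g(x)=\max\{|x|,1\}$, so that $0\in\Omega$. Take $\rho_1=1$, $\tau_k\equiv0$, $\varepsilon_k<\frac12$, $t_0=-1$ and $t_1=1$.

Suppose that $(t_{k-1},t_k,\rho_k)=(-1,1,1)$. Then $v_k\in[1,2)$, so $v_k+1\in[2v_k-1,2v_k]=\partial_2h(v_k,-1)$, and hence $w_k=-1$. The choice $z_k=2v_k-1$ gives $T_k=(-\infty,-1]$. On this set $h(-1,y)=-3(y+1)$, so $t_{k+1}=-1$, $\Delta_k=0$ and $\rho_{k+1}=1$. With the symmetric choice at the next step, the iterates alternate between $1$ and $-1$.

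**Example 4.6** (the constant $M$). Let $K=\mathbb R$, $g=0$ and $F(x)=\max\{-1,\min\{x,1\}\}$. Then $\Omega=\{0\}$ and $T_k=\mathbb R$, so (H) holds. Take $t_0=t_1=3$, $\lambda=\rho_1=1$, $\tau_1=9$ and $\varepsilon_1,\varepsilon_2\le\frac14$.

The first iteration gives $w_1=t_2=2$, $\Delta_1=0$ and $\rho_2=10$. The second gives $v_2=2-\varepsilon_2$, $w_2=v_2-10$ and $t_3=v_2+10>11$. The bound printed in [1] would give $|t_3|\le3\,(3/2)^2<7$.

## 5. CONCLUSIONS

Under the assumptions of [1] and the condition (H) used implicitly there, convergence of the two-step inertial method follows from the single estimate (3.5), the triangle inequality and compactness. The product bound holds once its constant includes the iterates up to an index from which the step sizes have settled. The unrestricted statement in [1] is false. The standard form converges for all admissible data exactly in dimension at most two and in constant curvature. On other Hadamard manifolds, convergence is restored by taking the second proximal step over a closed convex set between $K$ and $T_k$.
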